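# Minimax Regret via Rate-Constrained Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper and lower regret bounds based on the decision-estimation coefficient (DEC) use different confidence radii. The ratio of the squared radii is the estimation error of the model class, which in high-dimensional problems can be as large as the horizon. We let the prior of the max-player determine the radius through its rate-distortion function. The result is a one-round saddle point that contains no estimation error. For every convex model class, with or without observed rewards, it bounds the minimax regret from above up to powers of $\ell\approx\log n+\log\log|\Pi|$, where $n$ is the horizon and $\Pi$ is the decision set. It also bounds the minimax regret from below, up to a further factor $\min\{\kappa,\log(n|\Pi|)\}$, where $\kappa$ is a coverage constant. When information is bought from $K$ experiments at known prices, $\kappa\le K$. In this case the dependence of the gap on the number of decisions falls from logarithmic to doubly logarithmic. We also give a PAC version and an application to linear feedback models with noise of bounded variance.

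## 1 Introduction

A learner that minimizes regret has to pay for information. Its regret depends on the price of information and on the amount that it needs. The decision-estimation coefficient (Foster et al., 2021, 2023a) expresses the price as a one-round saddle point problem. The amount is bounded separately, by the error of an online estimator for the whole model.

More formally, let $\Pi$ be a decision space, $\mathcal M$ a model class and $R_n^*$ the minimax regret over $n$ rounds. For their average-constrained DEC, Kirschner et al. (2023) obtain

$$R_n^*\le 2n\sup_{f\in\mathcal M}\mathrm{dec}^{ac}_{\epsilon}(f),\qquad \epsilon^2=\mathrm{Est}_n/n, \tag{1}$$

where $\mathrm{Est}_n$ is the estimation error. The corresponding lower bounds use $\epsilon^2\approx 1/n$. Neither radius is correct in general. For linear bandits on the ball, the larger one is needed. When the observations describe many features that hardly affect the decision, it is far too large. Chen et al. (2024) name this gap as one of the main open questions about the DEC. It is widest in high-dimensional models with rich side-observations, the regime that Kirschner et al. propose for further study.

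The average-constrained formulation suggests a remedy. Its max-player chooses a distribution over models, and a distribution specifies how much information a good decision requires. The radius can therefore be set inside the saddle point.

**Contributions.** We introduce the *rate-constrained DEC*, in which the squared radius is the rate-distortion function of the prior divided by $n$. For convex classes, we give an algorithm whose regret is bounded by this coefficient, without an estimation oracle (Theorem 1). We prove a lower bound in terms of the same coefficient, at the same horizon (Theorem 2). Neither result needs observed rewards, bounded likelihood ratios or a growth condition. Up to powers of $\ell$, the bounds differ by a factor of at most $\log(n|\Pi|)$, and they match whenever the coverage constant is bounded. We further show that the upper bound recovers (1), prove a PAC analogue (Theorem 3), and treat linear feedback models. The gap is not closed for all convex classes: Proposition 1 shows that the remaining factor is necessary in the PAC version.

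### 1.1 Related Work

The regret lower bounds of Foster et al. (2021, 2023a) assume that rewards are observed. For convex classes, the estimation error in the upper bound can be replaced by $\log|\Pi|$ (Foster et al., 2021, 2022), or by the logarithm of a fractional covering number (Chen et al., 2024). The latter determines the sample complexity up to polynomial factors. For unobserved rewards and general classes, Foster et al. (2023b) show that an additional gap is unavoidable. For adversarial partial monitoring, Lattimore (2022) determines the regret up to subpolynomial factors in the horizon.

The closest work is by Di et al. (2026). They study offline bandits with a convex reward class, Gaussian noise and a fixed sampling distribution, and determine the sample complexity up to $\log\log|\Pi|$ factors. Their analysis repeatedly compresses the posterior, and Lemma 2 below rests on the same idea. For a fixed sampling distribution, Theorem 3 is the counterpart of their result for arbitrary observation laws. Theorems 1 and 2 concern the interactive problem, where the learner chooses its observations and pays for them in regret.

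Rate-distortion theory was brought to bandits by Russo and Van Roy (2022), and Arumugam and Van Roy (2021) recompute the learning target in each round. These bounds multiply a worst-case information ratio by a separate rate. Xu (2026) obtains matching bounds from multi-round Bellman programs under calibration and growth conditions. Our passage from a Bayesian potential to a frequentist algorithm follows Lattimore and György (2021). The lower bound combines the classical mutual information method with the reference-model argument of Foster et al. (2021).

## 2 Setting

Let $\Pi$ be finite with $|\Pi|\ge2$, and let the observation space $\mathcal O$ be countable. A model $f=(r_f,M_f)$ consists of a reward function $r_f:\Pi\to\mathbb R$ and an observation map $M_f:\Pi\to\mathscr P(\mathcal O)$. Let $\pi_g^*$ be an optimal decision for $g$. The gap and information functions are

$$\Delta(\pi,g)=r_g(\pi_g^*)-r_g(\pi),\qquad I_f(\pi,g)=D_{\mathrm{KL}}(M_g(\pi)\,\|\,M_f(\pi)).$$

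We assume $\Delta\le1$. In round $t$, the learner chooses $\pi_t$ and observes only $y_t\sim M_g(\pi_t)$, where $g\in\mathcal M$ is unknown. We write $h_t$ for the history and $\mathbb P_g$ for its law. The regret is $R_n(g)=\mathbb E_g\sum_{t\le n}\Delta(\pi_t,g)$, and $R_n^*$ is the infimum of $\sup_gR_n(g)$ over randomized policies.

A *prior* $\nu$ is a finitely supported distribution on $\mathcal M$. Its mean model is $f_\nu=(\sum_g\nu_gr_g,\sum_g\nu_gM_g)$. The class is *convex* if $f_\nu\in\mathcal M$ for every prior. Upper bounds apply to any other class through its convex hull.

For $\mu\in\mathscr P(\Pi)$ we use the bilinear notation $\mu\Delta\nu$ and $\mu I_f\nu$, with point masses $e_\pi$ and $e_g$. We abbreviate $\mu I\nu=\mu I_{f_\nu}\nu$, $\Delta(\pi,\nu)=e_\pi\Delta\nu$ and $I(\pi,\nu)=e_\pi I\nu$. The gap of the greedy decision is $D(\nu)=\min_\pi\Delta(\pi,\nu)$. Linearity of the rewards gives

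$$\mu\Delta\nu=D(\nu)+\mu\Delta e_{f_\nu}. \tag{2}$$

Mutual information is denoted by $\mathbb I$. We use the Donsker–Varadhan inequality $\mathbb E_PX\le D_{\mathrm{KL}}(P\|Q)+\log\mathbb E_Qe^X$.

**Example 1 (Stochastic Partial Monitoring).** An outcome is drawn from an unknown member of a convex set of distributions. The reward and the observation are known functions of the decision and the outcome. The resulting class is convex.

**Example 2 (Costly Experiments).** A decision is a pair $(a,x)\in[K]\times\mathcal X$. The reward is $v_f(x)-c_a$, with known prices $c_a\ge0$ and $\min_ac_a=0$. The observation law depends only on $f$ and the experiment $a$. The case $K=1$ includes stochastic optimization with any bounded loss, and episodic control with observed exogenous inputs. The case $K=2$ includes label-efficient prediction (Cesa-Bianchi et al., 2005) with i.i.d. data.

**Example 3 (Linear Feedback Models).** The parameter $\theta$ lies in a convex set $\Theta\subset\mathbb R^d$. The reward is $\langle\phi_\pi,\theta\rangle-c_\pi$ and the observation is $M_\pi\theta+\xi$. The noise has mean zero and covariance at most the identity. Its law is unknown and may depend on $\pi$. We assume $\|M_\pi(\theta-\theta')\|\le B$ for all $\pi$ and all $\theta,\theta'\in\Theta$.

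## 3 Regret Minimization with a Prior-Dependent Radius

### 3.1 The Rate-Constrained Decision-Estimation Coefficient

Recall the average-constrained DEC,

$$\mathrm{dec}^{ac}_\epsilon(f)=\inf_\mu\sup_\nu\{\mu\Delta\nu:\ \mu I_f\nu\le\epsilon^2\}.$$

Suppose that $\mu$ achieves a value of at most $a>0$. Mixing $\nu$ with $e_f$ until the constraint holds shows that

$$\mu\Delta\nu\le a\,(1+\mu I_f\nu/\epsilon^2)\quad\text{for every prior }\nu. \tag{3}$$

In this form, the radius can depend on $\nu$.

A *target* for $\nu$ is a random decision $U$ that is jointly distributed with $g\sim\nu$. The *rate-distortion function* is

$$H_\nu(\delta)=\min\{\mathbb I(g;U):\ \mathbb E\Delta(U,g)\le\delta\}.$$

It is non-increasing in $\delta$ and at most $\log|\Pi|$.

**Lemma 1.** *Every target satisfies $\frac58D(\nu)\le\mathbb E\Delta(U,g)+\mathbb I(g;U)$. In particular, $H_\nu(\delta)\ge\frac58D(\nu)-\delta$.*

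Let $\ell=4+\log(1+2n\log|\Pi|)$. The *rate-constrained decision-estimation coefficient* is

$$\mathrm{dec}^{rc}_n=\sup_{\nu:\,D(\nu)>0}\ \min_{\mu\in\mathscr P(\Pi)}\ \frac{\mu\Delta\nu}{1+\mu I\nu/\epsilon_n(\nu)^2},\qquad \epsilon_n(\nu)^2=\frac1n\,H_\nu\!\Big(\frac{D(\nu)}{4\ell}\Big), \tag{4}$$

with $\sup\emptyset=0$. Thus $n\epsilon_n(\nu)^2$ is the information needed to reduce the greedy gap by a factor $4\ell$. By Lemma 1 it is at least $D(\nu)/2$. The objective is linear-fractional in $\mu$, so the minimum is attained at a single decision.

The next lemma explains the role of convexity. Replacing $g$ by its conditional mean given a target gives another prior on $\mathcal M$. Information about the model under this new prior equals information about the target under the old one.

**Lemma 2 (Compression).** *Let $\mathcal M$ be convex, let $U$ be a target for $\nu$, and let $\nu'$ be the law of $g'=\mathbb E[g\mid U]$. For all $\pi\in\Pi$ and $\delta>0$:*

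*(a) $0\le\Delta(\pi,\nu)-\Delta(\pi,\nu')\le\mathbb E\Delta(U,g)$.*

*(b) Some target $V$ for $\nu$ has $\mathbb E\Delta(V,g)\le\mathbb E\Delta(U,g)+\delta$ and $\mathbb I(g;V)\le H_{\nu'}(\delta)$.*

*(c) If $y\sim M_g(\pi)$ is independent of $U$ given $g$, then $\mathbb I(g;U\mid y)=\mathbb I(g;U)-I(\pi,\nu')$.*

Both lemmas are proved in Appendix A.

### 3.2 Compression-To-Decisions (C2D)

The algorithm works at the scales $\mathcal D=\{2^{-k}:0\le k\le\lceil\log_2n\rceil\}$. The smallest scale lies in $(\frac1{2n},\frac1n]$, and $|\mathcal D|\le\frac32\ell$. A *state* $s=(q_\delta,\beta_\delta)_{\delta\in\mathcal D}$ holds, for each scale, a distribution $q_\delta\in\mathscr P(\Pi)$ and a temperature $\beta_\delta\in[(1+2n\log|\Pi|)^{-1},1]$. Its loss under model $g$ is

$$W(s,g)=\sum_{\delta\in\mathcal D}\Big(-\frac{\beta_\delta}{\delta}\log\sum_{u\in\Pi}q_\delta(u)e^{-\Delta(u,g)/\beta_\delta}+\beta_\delta-1-\log\beta_\delta\Big)\ \ge0 .$$

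The initial state $s_1$ has uniform $q_\delta$ and $\beta_\delta=(1+\log|\Pi|/\delta)^{-1}$. Keeping only $u=\pi_g^*$ in the inner sum gives

$$W(s_1,g)\le\sum_{\delta\in\mathcal D}\log(1+\log|\Pi|/\delta)\le\tfrac32\ell^2. \tag{5}$$

The function $W$ is uniformly continuous in $s$ and $\Delta(\cdot,g)\in[0,1]^\Pi$. Hence there is a finite set of states $\mathcal S\ni s_1$ such that every $W(s,\cdot)$ is uniformly within $1/(12n)$ of $W(\tilde s,\cdot)$ for some $\tilde s\in\mathcal S$.

> **Algorithm 1: C2D**
>
> **Input:** model class $\mathcal M$, horizon $n$. For $t=1,\dots,n$:
>
> 1. Find the smallest $\rho_t\ge\ell/n$, a distribution $\mu_t\in\mathscr P(\Pi)$ and an update rule $\sigma_t:\Pi\times\mathcal O\to\mathscr P(\mathcal S)$ such that, for all $g\in\mathcal M$,
> $$\mu_t\Delta e_g\le\rho_t\Big(3+12n\big(W(s_t,g)-\mathbb E\,W(s',g)\big)\Big). \tag{6}$$
> The expectation is over $\pi\sim\mu_t$, $y\sim M_g(\pi)$ and $s'\sim\sigma_t(\pi,y)$.
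> 2. Sample $\pi_t\sim\mu_t$ and observe $y_t$.
> 3. Sample $s_{t+1}\sim\sigma_t(\pi_t,y_t)$.

The algorithm does not need to know $\mathrm{dec}^{rc}_n$. Our first main result bounds its regret.

**Theorem 1.** *For every convex class, every $n\ge1$ and every $g\in\mathcal M$, C2D satisfies*

$$R_n(g)\le19\,\ell^2\max\{n\,\mathrm{dec}^{rc}_n,\ \ell\}.$$

By (4), $n\,\mathrm{dec}^{rc}_n$ is non-decreasing in $n$. Restarting with horizons $1,2,4,\dots$ therefore gives an anytime algorithm, at the cost of a factor $1+\log_2n$.

For the converse, define the *coverage constant* $\kappa\in[1,\infty]$ as the infimum of all $k\ge1$ with the following property. For every $f\in\mathcal M$ and $\delta\in(0,1]$, some $\mu$ satisfies

$$\frac{I_f(\pi,g)}{\delta+\Delta(\pi,g)}\le k\,\frac{\mu I_fe_g}{\delta+\mu\Delta e_f}\qquad\text{for all }\pi\in\Pi,\ g\in\mathcal M. \tag{7}$$

In words, knowing $g$ makes evidence against $f$ cheaper by a factor of at most $\kappa$.

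**Theorem 2.** *For every convex class and every $n\ge1$,*

$$n\,\mathrm{dec}^{rc}_n\le1+96\,\ell\,\min\{\kappa,\ \log(4n|\Pi|)\}\,R_n^*.$$

In Example 2, let $x_f$ maximize $v_f$, and let $\mu$ choose $(a,x_f)$ with probability proportional to $1/(\delta+c_a)$. The fraction on the right of (7) then equals $\frac1K\sum_aI_f(a,g)/(\delta+c_a)$. Since $\Delta((a,x),g)\ge c_a$, we get $\kappa\le K$ and the following corollary.

**Corollary 1.** *For every convex class with $K$ costly experiments,*

$$\frac{n\,\mathrm{dec}^{rc}_n-1}{96\,K\ell}\le R_n^*\le19\,\ell^2\max\{n\,\mathrm{dec}^{rc}_n,\ \ell\}.$$

For fixed $K$, the gap is polylogarithmic in $n$ even with $\exp(\mathrm{poly}(n))$ decisions. It does not depend on the size of the model class or of the observations.

**Proof of Theorem 1.** Let $\bar\rho=\max\{\mathrm{dec}^{rc}_n,\ell/n\}$. We show that (6) is feasible with $\rho_t=\bar\rho$. Define

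$$\Phi_\delta(\nu)=\min_U\Big\{\frac{\mathbb E\Delta(U,g)}{\delta}+\log\Big(1+\frac{\mathbb I(g;U)}{\delta}\Big)\Big\},\qquad\Psi(\nu)=\sum_{\delta\in\mathcal D}\Phi_\delta(\nu).$$

The choice $U=\pi_g^*$ shows $\Phi_\delta\le\ell$ for $\delta\in\mathcal D$. Write $\nu_{\pi,y}$ for the posterior after observing $y$ under decision $\pi$.

*Step 1: Decrease of the potential.* Let $U$ attain $\Phi_\delta(\nu)$, let $J=\mathbb I(g;U)$, and let $\nu'$ be as in Lemma 2. Comparing $U$ with the target $V$ of Lemma 2(b) gives

$$\delta+J\le e\,(\delta+H_{\nu'}(\delta)).$$

Conditionally on $y$, the variable $U$ is a target for $\nu_{\pi,y}$. Lemma 2(c) and Jensen's inequality give

$$\mathbb E\Phi_\delta(\nu_{\pi,y})\le\frac{\mathbb E\Delta(U,g)}\delta+\log\Big(1+\frac{J-I(\pi,\nu')}{\delta}\Big)\le\Phi_\delta(\nu)-\frac{I(\pi,\nu')}{\delta+J}.$$

Therefore, for every $\pi$,

$$\Phi_\delta(\nu)-\mathbb E\Phi_\delta(\nu_{\pi,y})\ge\frac{I(\pi,\nu')}{e\,(\delta+H_{\nu'}(\delta))}\ge0. \tag{8}$$

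*Step 2: Choice of the scale.* We claim that for every prior $\nu$ there is a decision $\pi$ with

$$\Delta(\pi,\nu)\le\bar\rho\,\Big(2+12n\big(\Psi(\nu)-\mathbb E\Psi(\nu_{\pi,y})\big)\Big). \tag{9}$$

If $D(\nu)\le2\ell/n$, the greedy decision works by (8). Otherwise, take the largest $\delta\in\mathcal D$ with $2\ell\delta\le D(\nu)$. Since $D(\nu)\le1$, we have $\delta<1$ and hence $D(\nu)<4\ell\delta$.

Let $\nu'$ be the prior from Step 1 at this scale. Since $\mathbb E\Delta(U,g)\le\ell\delta$, Lemma 2(a) gives

$$\ell\delta\le D(\nu')<4\ell\delta\qquad\text{and}\qquad\Delta(\pi,\nu)\le2\Delta(\pi,\nu')\ \text{ for all }\pi.$$

The lower bound on $D(\nu')$, Lemma 1 and $\ell\ge4$ imply $H_{\nu'}(\delta)\ge\delta$. The upper bound implies $H_{\nu'}(\delta)\le n\epsilon_n(\nu')^2$. Using (8) at every scale, and $2e\le6$, we get

$$I(\pi,\nu')/\epsilon_n(\nu')^2\le6n\big(\Psi(\nu)-\mathbb E\Psi(\nu_{\pi,y})\big).$$

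By (4), some $\pi$ has $\Delta(\pi,\nu')\le\bar\rho\,(1+I(\pi,\nu')/\epsilon_n(\nu')^2)$. This proves (9).

*Step 3: Duality.* Let $k_g$ be the conditional law of $U$ given $g$. We use three variational identities:

$$\log(1+z)=\min_{\beta>0}\{\beta(1+z)-1-\log\beta\},\qquad \mathbb I(g;U)=\min_q\mathbb E D_{\mathrm{KL}}(k_g\|q),$$

$$\min_{k\in\mathscr P(\Pi)}\{k\Delta e_g+\beta D_{\mathrm{KL}}(k\|q)\}=-\beta\log\sum_uq(u)e^{-\Delta(u,g)/\beta}.$$

For $z=\mathbb I(g;U)/\delta$, the minimizer $\beta=1/(1+z)$ is an admissible temperature. Together, the identities give $\Psi(\nu)=\min_s\mathbb E_{g\sim\nu}W(s,g)$.

Given $\nu$, play the decision from (9) and move to the state of $\mathcal S$ with the smallest posterior expected loss. That loss is at most $\Psi(\nu_{\pi,y})+1/(12n)$, while $\Psi(\nu)\le\mathbb E_{g\sim\nu}W(s_t,g)$. So (6) holds with $\rho_t=\bar\rho$ on average over $g\sim\nu$.

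Now parametrize $(\mu,\sigma)$ by $\mu$ and $x(\pi,y,s')=\mu_\pi\,\sigma(s'\mid\pi,y)$. These variables range over a convex set that is compact in the product topology. Both sides of (6) are affine in them, and continuous by dominated convergence. By the minimax theorem (Lemma 6 in Appendix A), a single pair $(\mu,\sigma)$ satisfies (6) for all $g$. Compactness also shows that the smallest feasible $\rho_t$ is attained, and $\rho_t\le\bar\rho$.

*Step 4: Summation.* The left side of (6) is non-negative, so the bracket on the right is non-negative too. We may thus replace $\rho_t$ by $\bar\rho$. Taking expectations, telescoping and using (5) gives

$$R_n(g)\le\bar\rho\,\big(3n+12nW(s_1,g)\big)\le n\bar\rho\,(3+18\ell^2)\le19\ell^2n\bar\rho.\qquad\blacksquare$$

The lower bound uses one more lemma, proved in Appendix A. It controls the information gained by a policy through its behavior under the mean model.

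**Lemma 3.** *Suppose that a policy runs for $m$ rounds and then outputs $V$, with $\mathbb E\Delta(V,g)\le\delta$ when $g\sim\nu$. Let $\mu$ be the average distribution of its $m$ decisions under $f_\nu$. Then for all $\eta\in(0,1/4]$,*

$$H_\nu(\delta)\le\eta+\tfrac{21}2\log(|\Pi|/\eta)\;m\,\mu I\nu .$$

**Proof of Theorem 2.** Fix a policy with worst-case regret $R$ and a prior with $D=D(\nu)>0$. Put $f=f_\nu$, $\delta=D/(4\ell)$ and $H=H_\nu(\delta)$. We must bound

$$v=\min_\mu\frac{\mu\Delta\nu}{1/n+\mu I\nu/H}.$$

The greedy decision gives $v\le nD$. This proves the claim if $D\le1/n$ or $R>n\delta$, so assume that neither holds.

The first round shows $R\ge D\ge16\delta$. Hence $m=\lceil R/\delta\rceil$ satisfies $m\le n$ and $m\delta\le\frac{17}{16}R$. Let $V$ be uniform among $\pi_1,\dots,\pi_m$. Then $\mathbb E_g\Delta(V,g)\le R/m\le\delta$ for every $g\in\mathcal M$.

First, let $\mu$ satisfy (7) with constant $k$. By data processing and the chain rule,

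$$H\le\mathbb I(g;h_m)\le\sum_g\nu_g\,\mathbb E_g\sum_{t\le m}I_f(\pi_t,g)\le k\,(m\delta+R)\,\frac{\mu I\nu}{\delta+\mu\Delta e_f}.$$

By (2), $\mu\Delta\nu\le4\ell(\delta+\mu\Delta e_f)$. Therefore $v\le\mu\Delta\nu\cdot H/\mu I\nu\le12\ell kR$.

Second, let $\mu$ be the law of $V$ under $f$. Since $f\in\mathcal M$, we have $\mu\Delta e_f\le\delta$, and (2) gives $\mu\Delta\nu\le\frac{17}{16}D$. Apply Lemma 3 with $\eta=1/(4n)$. As $H\ge D/2\ge2\eta$, it yields $H\le21\log(4n|\Pi|)\,m\,\mu I\nu$. Thus

$$v\le21\,(17/16)^2\,\frac{D}{\delta}\,\log(4n|\Pi|)\,R\le96\,\ell\log(4n|\Pi|)\,R.$$

Take the supremum over $\nu$ and the infimum over $k$ and over policies. $\blacksquare$

### 3.3 Certifying Upper Bounds

**Upper Bounds via the Average-Constrained DEC.** Existing bounds on the DEC transfer to the new coefficient. In particular, Theorem 1 recovers (1) for convex classes, up to powers of $\ell$.

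**Lemma 4.** *Let $\mathcal M$ be convex and $a_\epsilon=\sup_f\mathrm{dec}^{ac}_\epsilon(f)$. If $\epsilon^2=\log|\Pi|/n$, then $\mathrm{dec}^{rc}_n\le a_\epsilon$. If an estimator $\hat f_t\in\mathcal M$ satisfies $\mathbb E_g\sum_{t\le n}I_{\hat f_t}(\pi_t,g)\le n\epsilon^2$ for all policies and all $g$, then $\mathrm{dec}^{rc}_n\le8\ell a_\epsilon$.*

The proof is in Appendix C.

**PAC to Regret.** Let $T^*(\delta)$ be the smallest number of rounds after which some policy outputs a decision with expected gap at most $\delta$ under every model. The PAC counterpart of (4) is

$$N(\delta)=\sup_{\nu:\,H_\nu(\delta)>0}\ \min_\pi\frac{H_\nu(\delta)}{I(\pi,\nu)}.$$

Let $\kappa_0$ be defined like $\kappa$, with both denominators in (7) removed.

**Theorem 3.** *Let $\mathcal M$ be convex, $\delta\in(0,1/4]$ and $L=\lceil\log_2(1+\log|\Pi|/\delta)\rceil$. Then*

$$T^*(4L\delta)\le\lceil2L\,N(\delta)\rceil\qquad\text{and}\qquad N(4\delta)\le\min\{\kappa_0,\ 21\log(2|\Pi|/\delta)\}\,T^*(\delta).$$

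For passively collected data, $\kappa_0=1$. For contextual bandits with $K$ arms and a policy class that contains the constant policies, $\kappa_0\le K$. Indeed, by the chain rule the divergence of any policy is at most the sum of the divergences of the $K$ constant policies.

**Lemma 5.** *For every $\delta>0$, $\ \mathrm{dec}^{rc}_n\le\max\{4\ell\delta,\ N(\delta)/n\}$.*

Both results are proved in Appendix B.

**Application to Linear Feedback Models.** A Gaussian location family is not closed under mixtures, but the results still apply. In Example 3, define $\mathrm{dec}^{\mathrm{lin}}_n$ by (4) and $\kappa$ by (7), using priors on $\Theta$, the mean parameter as reference model, and $I_\theta(\pi,\theta')=\frac12\|M_\pi(\theta'-\theta)\|^2$.

**Corollary 2.** *In Example 3, some policy has regret at most $19\ell^2\max\{(3+2B^2)\,n\,\mathrm{dec}^{\mathrm{lin}}_n,\ \ell\}$ for every parameter and every admissible noise law. For standard Gaussian noise, Theorem 2 holds with $\mathrm{dec}^{\mathrm{lin}}_n$.*

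The proof is in Appendix C. As an illustration, suppose that there is a revealing decision, whose observation matrix is the identity. Let $w=\mathbb E\max_\pi\langle\phi_\pi,Z\rangle$ for a standard Gaussian vector $Z$. After $T$ Gaussian observations of this decision, the empirically best decision has expected gap at most $w/\sqrt T$. Data processing then gives $N(\delta)\le1+w^2/\delta^2$ for the quadratic divergence. By Lemma 5,

$$n\,\mathrm{dec}^{\mathrm{lin}}_n=O(1+\ell\,w^{2/3}n^{2/3}).$$

For features of norm at most one, $w\le\sqrt d$, which recovers the $d^{1/3}n^{2/3}$ bound of Kirschner et al. (2023). Now take the unit ball $\Theta$ and the features $(x_j/(3j))_{j\le d}$, $x\in\{\pm1\}^d$, with $d=n$. Both $\log|\Pi|$ and the ridge bound $d\log n$ are of order at least $n$. However, $w=O(\log n)$, and Corollary 2 gives regret $n^{2/3}$ up to logarithms.

### 3.4 Limitations and Computational Aspects

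A one-round coefficient prices all the required information at the current rate. If a few cheap observations reveal where the remaining information is, the learner can do better. The following example resembles the separation of adaptive and fixed designs by Maiti et al. (2026).

**Proposition 1.** *For every $K\ge2$ there is a convex class with $\kappa_0\le K$ and $\log|\Pi|=O(K)$ such that*

$$N(1/4)\ge\frac{K^2}{8\log(2eK)}\qquad\text{and}\qquad T^*(\delta)=O(\delta^{-5}K\log K).$$

The factor $\min\{\kappa_0,\log|\Pi|\}$ in Theorem 3 is therefore necessary, up to powers of its logarithm. The proof is in Appendix D.

For fixed $\rho_t$, the program (6) is linear in the variables of Step 3. It has one constraint per model and $\mathcal S$ is very large, so we make no claim of computational efficiency.

## 4 Conclusion

We replaced the estimation error in the average-constrained DEC by the rate-distortion function of the max-player's prior. For convex classes, the resulting saddle point bounds the minimax regret from both sides, whether or not rewards are observed. Under bounded coverage, the bounds match up to powers of $\log n+\log\log|\Pi|$. Non-convex classes remain open, as does an efficient implementation for linear models. By Proposition 1, a sharper theory without coverage has to account for observations that change the price of later ones.

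## A Auxiliary Results and Proofs

**Lemma 6.** *Let $X$ be a compact convex set, and let $F(\cdot,g)$ be continuous and affine on $X$ for each $g\in\mathcal M$. Suppose that for every prior $\nu$, some $x\in X$ has $\sum_g\nu_gF(x,g)\le0$. Then some $x\in X$ has $F(x,g)\le0$ for all $g$.*

*Proof.* By the minimax theorem of Sion (1958), any finitely many of the closed sets $\{x:F(x,g)\le0\}$ have a common point. By compactness, all of them do. $\blacksquare$

### A.1 Proof of Lemma 1

Let $Q$ be the product of the marginals of $g$ and $U$, so that $\mathbb E_Q\Delta\ge D(\nu)$. Since $e^{-z}\le1-\frac58z$ on $[0,1]$, the Donsker–Varadhan inequality gives

$$-\mathbb E\Delta(U,g)\le\mathbb I(g;U)+\log\mathbb E_Qe^{-\Delta}\le\mathbb I(g;U)-\tfrac58D(\nu).\qquad\blacksquare$$

### A.2 Proof of Lemma 2

By convexity, $\nu'$ is a prior on $\mathcal M$, and $f_{\nu'}=f_\nu$. Let $\gamma=\mathbb E\max_ur_g(u)-\mathbb E\max_ur_{g'}(u)$.

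(a) The difference equals $\gamma$, which is non-negative by Jensen's inequality. Moreover, $\mathbb E\max_ur_{g'}(u)\ge\mathbb Er_{g'}(U)=\mathbb Er_g(U)$, so $\gamma\le\mathbb E\Delta(U,g)$.

(b) Generate $V$ from $g'$ with a kernel that attains $H_{\nu'}(\delta)$. Then $g\to U\to g'\to V$ is a Markov chain, so $\mathbb I(g;V)\le H_{\nu'}(\delta)$. Conditioning on $(U,V)$ gives $\mathbb Er_g(V)=\mathbb Er_{g'}(V)$. Hence $\mathbb E\Delta(V,g)=\gamma+\mathbb E\Delta(V,g')\le\mathbb E\Delta(U,g)+\delta$.

(c) Given $U$, the observation has law $M_{g'}(\pi)$, so $\mathbb I(U;y)=I(\pi,\nu')$. By the chain rule, $\mathbb I(U;y)+\mathbb I(g;U\mid y)=\mathbb I(U;g,y)=\mathbb I(U;g)$. $\blacksquare$

### A.3 Proof of Lemma 3

Put $f=f_\nu$. For $g$ in the support of $\nu$, let $S_t=\sum_{s\le t}I_f(\pi_s,g)$ and $X=\min\{S_m,1/4\}$. Note that $S_t$ is determined before $y_t$ is drawn. Let $\mathbb P'_g$ be the law of the history when $y_t$ is drawn from $M_g(\pi_t)$ if $S_t\le1/4$, and from $M_f(\pi_t)$ otherwise.

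By the chain rule, $D_{\mathrm{KL}}(\mathbb P'_g\|\mathbb P_f)\le\mathbb E'_gX$. The Donsker–Varadhan inequality for $4X\in[0,1]$ gives

$$4\,\mathbb E'_gX\le\mathbb E'_gX+4(e-1)\,\mathbb E_fX.$$

Since $\mathbb E_fX\le m\,\mu I_fe_g$, the average $x=\sum_g\nu_g\mathbb E'_gX$ is at most $2.3\,m\,\mu I\nu$.

Draw $g\sim\nu$ and $h_m\sim\mathbb P'_g$. The event $A=\{S_m>1/4\}$ has probability $p\le4x$. Let $U=\pi_g^*$ on $A$, and let $U$ be the output of the policy otherwise. The measures $\mathbb P'_g$ and $\mathbb P_g$ agree outside $A$, so $\mathbb E\Delta(U,g)\le\delta$.

Let $Z$ equal $\pi_g^*$ on $A$ and a dummy symbol otherwise. Its entropy is at most $p\log(e/p)+p\log|\Pi|$. The target $U$ is a function of $(h_m,Z)$ and independent randomness. Also, $\mathbb I(g;h_m)\le\sum_g\nu_gD_{\mathrm{KL}}(\mathbb P'_g\|\mathbb P_f)\le x$. Using $p\log(e\eta/p)\le\eta$, we obtain

$$H_\nu(\delta)\le\mathbb I(g;U)\le x+\eta+4x\log(|\Pi|/\eta).$$

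The claim follows from $\log(|\Pi|/\eta)\ge2$ and $4.5\cdot2.3\le21/2$. $\blacksquare$

## B PAC Bounds

### B.1 Proof of Theorem 3

*Upper bound.* Assume $N=N(\delta)<\infty$ and fix a prior. We construct a policy together with a target $U$, which is used only in the analysis. For the current history $h$, let $J=\mathbb I(g;U\mid h)$, which is a number. Let $\nu'_h$ be the conditional law of $\mathbb E[g\mid U,h]$ given $h$.

Start from the empty history and $U=\pi_g^*$, so that $J\le\log|\Pi|$. While $J>\delta$, take one of the following steps.

- If $\mathbb EH_{\nu'_h}(\delta)\le J/2$, apply Lemma 2(b) conditionally on $h$ and replace $U$ by $V$. This at least halves $J$ and increases $\mathbb E\Delta(U,g)$ by at most $\delta$.
- Otherwise $N>0$. Play the decision that maximizes $I(\pi,\nu'_h)$. This maximum is at least $H_{\nu'_h}(\delta)/N$. By Lemma 2(c), $J$ decreases by at least $J/(2N)$, and $\mathbb E\Delta(U,g)$ is unchanged.

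Since $2^L\ge\log|\Pi|/\delta$, there are at most $L$ steps of the first kind and at most $T=\lceil2LN\rceil$ of the second. At the end, output the greedy decision for the posterior. By Lemma 1, applied conditionally on $h$, its expected gap is at most $\frac85(L+1)\delta\le4L\delta$.

To remove the prior, represent a $T$-round policy by the products of its decision probabilities along each history. These products form a compact convex set in the product topology. The expected gap under each model is affine in them, and continuous by dominated convergence. Lemma 6 gives one policy for all models.

*Lower bound.* Take a policy with $T=T^*(\delta)$ rounds and a prior with $H_\nu(4\delta)>0$. Let $i=\max_\pi I(\pi,\nu)$. As in the proof of Theorem 2,

$$H_\nu(\delta)\le\sum_g\nu_g\mathbb E_g\sum_{t\le T}I_{f_\nu}(\pi_t,g)\le\kappa_0\,T\,i.$$

Moreover, $D(\nu)>4\delta$, so $H_\nu(\delta)\ge\delta$ by Lemma 1. Lemma 3 with $\eta=\delta/2$ then gives $H_\nu(\delta)\le21\log(2|\Pi|/\delta)\,T\,i$. Finally, $H_\nu(4\delta)\le H_\nu(\delta)$. $\blacksquare$

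### B.2 Proof of Lemma 5

If $D(\nu)\le4\ell\delta$, use the greedy decision in (4). Otherwise, $n\epsilon_n(\nu)^2\le H_\nu(\delta)\le N(\delta)\,I(\pi,\nu)$ for the most informative $\pi$. Since $\Delta\le1$, this decision achieves a value of at most $N(\delta)/n$. The argument applies equally to the quadratic divergence. $\blacksquare$

## C Coefficient Relations

### C.1 Proof of Lemma 4

Fix $a>a_\epsilon$. By (3) with $f=f_\nu$, every prior with $\epsilon_n(\nu)\le\epsilon$ contributes at most $a$ to (4). This proves the first claim, because $H_\nu\le\log|\Pi|$.

For the second claim, consider the E2D policy, which plays the distribution from (3) for $f=\hat f_t$. Summing (3) with $\nu=e_g$ bounds its regret by $2na$. A uniformly chosen one of its decisions is thus a target with expected gap at most $2a$. Comparing $\mathbb P_g$ with the process that draws $y_t$ from $M_{\hat f_t}(\pi_t)$ gives

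$$H_\nu(2a)\le\mathbb I(g;h_n)\le n\epsilon^2.$$

Hence every prior with $D(\nu)\ge8\ell a$ has $\epsilon_n(\nu)\le\epsilon$. Every other prior contributes at most $D(\nu)<8\ell a$. Let $a\downarrow a_\epsilon$. $\blacksquare$

### C.2 Proof of Corollary 2

The proofs of Theorem 2 and Lemma 3 do not use that $\mathcal O$ is countable. They use the reference model only through $f\in\mathcal M$, $r_f=\sum_g\nu_gr_g$ and the chain rule for $I_f$. For Gaussian noise, the mean parameter has all of these properties. This proves the lower bound.

For the upper bound, round each coordinate of the observation to an adjacent integer, independently and without bias. This adds at most $1/4$ to the variance in each direction. Fix $\theta_0\in\Theta$ and let $b=5/4+B^2$.

Let $\tilde{\mathcal M}$ consist of all models on integer vectors such that, for some $\theta\in\Theta$, the rewards are those of $\theta$, the observation under $\pi$ has mean $M_\pi\theta$, and $\mathbb E\langle u,y-M_\pi\theta_0\rangle^2\le b$ for all unit vectors $u$. This class is convex and contains all the rounded models.

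Let $P$ and $Q$ be the observation laws of two such models under $\pi$, with parameters $\theta$ and $\theta'$. Put $X=\langle u,y-M_\pi\theta_0\rangle$. By the Cauchy–Schwarz inequality,

$$(\mathbb E_PX-\mathbb E_QX)^2\le2(\mathbb E_PX^2+\mathbb E_QX^2)\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le4b\,D_{\mathrm{KL}}(P\|Q).$$

Maximizing over $u$ gives $\frac12\|M_\pi(\theta-\theta')\|^2\le2b\,D_{\mathrm{KL}}(P\|Q)$.

A prior on $\tilde{\mathcal M}$ induces a prior on $\Theta$ with the same gaps and the same rate-distortion function. Therefore $\mathrm{dec}^{rc}_n(\tilde{\mathcal M})\le2b\,\mathrm{dec}^{\mathrm{lin}}_n$, and Theorem 1 applies. $\blacksquare$

## D Proof of Proposition 1

Decisions are triples $(a,j,x)\in[K]\times[K]\times\{\pm1\}^K$. For $(k,s)\in[K]\times\{\pm1\}^K$, define a model with reward $\mathbf 1\{j=k\}\langle x,s\rangle/(2K)$. Its observation is a null symbol if $a\ne k$, and $(i,s_i)$ for a uniform $i\in[K]$ otherwise. Let $\mathcal M$ be the convex hull of these models. Observations depend on the decision only through $a$, so $\kappa_0\le K$.

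Let $\nu$ be uniform over the pairs $(k,s)$. For every decision, $I(\pi,\nu)$ is the binary entropy of $1/K$ plus $(\log2)/K$, which is at most $\log(2eK)/K$. For fixed $(j,x)$, the variable $\mathbf 1\{j=k\}\langle x,s\rangle$ is centered and sub-Gaussian with variance proxy $K$. A target with expected gap at most $1/4$ raises its mean to at least $K/2$. The Donsker–Varadhan inequality gives $H_\nu(1/4)\ge(K/2)^2/(2K)=K/8$. This proves the bound on $N(1/4)$.

For a mixture of these models, let $p_j$ be the probability of $k=j$, and let $\theta_j=\mathbb E[s\,\mathbf 1\{k=j\}]$. The rewards are $\langle x,\theta_j\rangle/(2K)\le p_j/2$.

Run each experiment $\lceil8\delta^{-2}\log(2K/\delta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta$ this estimates every $p_j$ to within $\delta/4$. Keep the $\min\{K,\lceil2/\delta\rceil\}$ indices with the largest estimates. On this event, they include every $j$ with $p_j>\delta$.

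Run each kept experiment another $\lceil K/\delta^4\rceil$ times. Let $\hat\theta_j$ be the average of the vectors $Ks_ie_i$, counting null observations as zero. This estimate is unbiased, and each coordinate has variance at most $\delta^4$. Hence $\mathbb E\|\hat\theta_j-\theta_j\|_1/(2K)\le\delta^2/2$.

Output the empirically best decision among the kept indices. Its expected gap is at most $\delta+\delta/2+\lceil2/\delta\rceil\delta^2\le5\delta$, and the number of rounds is $O(\delta^{-5}K\log K)$. Rescaling $\delta$ completes the proof. $\blacksquare$
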